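\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}

\title{Functional CLTs for measurable feedback integrands\\ against heavy-tailed moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study integrals $\int f(X^n_{s-})\dd Y^n_s$, where $X^n$ and $Y^n$ are multivariate short-memory moving averages of the \emph{same} innovations, attracted to a stable law with indices in $(0,2]$. Such integrators need not have good decompositions. We prove that the integrals nevertheless converge for every locally bounded Borel function $f$, provided the innovations have an absolutely continuous component and $X^n$ has a non-degenerate limit. The convergence is in finite-dimensional distributions, and it holds in the completion of the J1 space under a logarithmic condition on the filter. With infinite variance, the limit is in general neither an It\^o nor a Marcus integral. In the scalar case with index above one and a starting point with a density, convergence for all summable filters with non-zero sum and all locally square integrable $f$ is equivalent to Cram\'er's condition. From a fixed starting point, Cram\'er's condition is not enough. We apply the results to endogenous cointegration, to continuous-time random walks that are both coupled and correlated, and to differential equations driven by the integrals.
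\end{abstract}

\section{Introduction}

This paper finds the scaling limit of a stochastic integral against a heavy-tailed moving average when the integrand is an irregular function of a process driven by the same noise. The question comes from S\o jmark \& Wunderlich \cite{SW}, who derive functional CLTs in several applied fields from their theory of weak convergence of stochastic integrals \cite{SW1,SW2}. Uncorrelated continuous-time random walks (CTRWs) fit that theory well. For correlated ones with index $1<\alpha<2$, there are adapted integrands which vanish uniformly while their integrals explode (see \cite[Sect.~4.2]{SW}).

The correlated results in \cite{SW} therefore keep the integrand apart from the noise. The regressor is independent of the errors, the trading strategy is delayed or slow, and the asset is independent of the insurance claims. This leaves out a basic case of each application: an endogenous regressor, a strategy that reacts to the current price, and common shocks.

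We show that no separation is needed for \emph{feedback} integrands, meaning functions of the current state. If the innovations satisfy the smoothness condition \eqref{S} below and the filters satisfy \eqref{filter}, then every locally bounded Borel feedback function gives convergent integrals (Theorem \ref{thm:main}). The limit is a new integral, whose jumps are Riemann sums of $f$ across the jumps of the state, along a partition set by the filter. Some smoothness of the innovations is indispensable. In the scalar case with $\alpha>1$ and a starting point with a density, the exact requirement is Cram\'er's condition (Theorem \ref{thm:cramer}).

The closest earlier results are of three kinds. First, for finite variance and endogenous errors, \cite{IP,LPWW,PW} treat differentiable $f$, with a bias term involving $f'$, and \cite{HPW} treats power functions. Piecewise continuous functions are allowed in \cite{Wang}, and nonlinear functions of heavy-tailed regressors in \cite{Kas}, both with finite variance martingale difference errors. Linear $f$ with infinite variance is studied in \cite{Phillips,PR}. Second, Chevyrev, Korepanov \& Melbourne \cite{CKM} show how the shape of a fast excursion enters the limit of a differential equation with smooth coefficients. We use their path space, and for smooth $f$ our jump rule is the one their theory suggests. Their Young integration does not reach measurable $f$. Third, the covariation of a Brownian motion or L\'evy process with an irregular function of itself is constructed in \cite{BY,FPS,Eis}, and \cite{Nakao} gives a related calculus for symmetric Markov processes. These works concern the limit process itself.

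The next subsection fixes the setting. Section \ref{sec:est} proves the estimate that replaces good decompositions, and Section \ref{sec:clt} proves the limit theorem. The last three sections return to the applications in \cite{SW}.

\subsection{Moving averages with common innovations}

Let $\alpha_1,\dots,\alpha_d\in(0,2]$, $H:=\operatorname{diag}(1/\alpha_1,\dots,1/\alpha_d)$ and $\tau:=\operatorname{tr}H$. Let $(\theta_k)_{k\in\mathbb Z}$ be i.i.d.\ copies of a random vector $\theta$ in $\R^d$, with law $\mu$ and characteristic function $\phi$. Put $\F_k:=\sigma(\theta_l:l\le k)$ and $\eta_k:=n^{-H}\theta_k$. We always assume that
\begin{equation}\label{attr}
Z^n_t:=\sum_{k=1}^{\lfloor nt\rfloor}\eta_k\quad\text{satisfies}\quad Z^n_1\Rightarrow Z_1,
\end{equation}
where $Z_1$ is not carried by an affine hyperplane. Then $Z^n\Rightarrow Z$ in J1, for a L\'evy process $Z$ with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$. Fix $\rho\in(0,1]$ with $\rho<\min_i\alpha_i$. The convergence criteria for triangular arrays give $\Pro(|\theta^{(i)}|>x)=O(x^{-\alpha_i})$ and, for each $R>0$,
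\begin{equation}\label{mom}
\sup_n\, n\Bigl(\E\bigl[|\eta_1|^2\ind_{\{|\eta_1|\le R\}}\bigr]+\bigl|\E[\eta_1\ind_{\{|\eta_1|\le R\}}]\bigr|+\E\bigl[|\eta_1|^\rho\ind_{\{|\eta_1|>R\}}\bigr]\Bigr)<\infty .
\end{equation}

Let $A_j$, $B_j$ ($j\ge0$) and $Q$ be $d\times d$ matrices commuting with $H$. We always assume that
\begin{equation}\label{filter}
\sum_{j\ge0}\bigl(|A_j|^\rho+|B_j|^\rho\bigr)<\infty\quad\text{and}\quad A:=\sum_{j\ge0}A_j\ \text{ is invertible}.
\end{equation}
If all $\alpha_i>1$, the first requirement can be taken to be absolute summability. Define
\[
X^n_t:=\sum_{k=1}^{\lfloor nt\rfloor}\sum_{j\ge0}A_j\eta_{k-j},\quad
Y^n_t:=\sum_{k=1}^{\lfloor nt\rfloor}\sum_{j\ge0}B_j\eta_{k-j},\quad
I^n(f)_t:=\int_0^t f(s,X^n_{s-}+Q\Delta X^n_s)\dd Y^n_s .
\]
The choice $Q=0$ gives the It\^o integral, and $Q=\mathrm{Id}$ gives the sample covariances of regression theory. The integrand is evaluated at $V_k:=X^n_{(k-1)/n}+Q\Delta X^n_{k/n}=n^{-H}W_k$, where
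\begin{equation}\label{W}
W_k=\sum_{l\le k}M_{k,l}\theta_l,\qquad M_{k,l}:=M_{k-l}-\sum_{0\le i\le-l}A_i,\qquad M_j:=\sum_{0\le i<j}A_i+QA_j .
\end{equation}
These matrices are uniformly bounded, $M_{k,l}=M_{k-l}$ for $l\ge1$, and $M_j\to A$. Set $M_{k,l}:=0$ for $l>k$.

Our smoothness condition is
\begin{equation}\label{S}\tag{S}
\mu\ge\epsilon_0\mu_1\ \text{ for some $\epsilon_0>0$ and a law $\mu_1$ with }\int|\hat\mu_1|^q\dd\xi<\infty\text{ for some }q\in\mathbb N .
\end{equation}
It holds, with $q=2$, whenever $\mu$ has a non-zero absolutely continuous component. Since $\hat\mu_1$ vanishes at infinity, \eqref{S} implies Cram\'er's condition
\begin{equation}\label{Cr}\tag{C}
\limsup_{|\xi|\to\infty}|\phi(\xi)|<1 .
\end{equation}

Let $\C$ be the class of locally bounded Borel functions $f:[0,\infty)\times\R^d\to\R$ for which $t\mapsto f(t,\cdot)$ is continuous into $L^2_{\rm loc}$. It contains every locally bounded Borel function of $x$ alone. We write $f_r\to f$ in $\C$ if the $f_r$ are uniformly bounded on each compact set and
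\[
\sup_{t\le R}\int_{|x|\le R}|f_r-f|^2(t,x)\dd x\to0\qquad\text{for all }R>0.
\]
By mollification in $x$ and the Stone--Weierstrass theorem, every $f\in\C$ is such a limit of trigonometric polynomials in $(t,x)$. We write $|x|^*_T:=\sup_{t\le T}|x_t|$, and u.c.p.\ means uniformly on compacts in probability.

\section{A substitute for good decompositions}\label{sec:est}

Expanding the integrator by lags gives
\begin{equation}\label{lags}
I^n(f)=\sum_{j\ge0}B_jS^{n,j}(f),\qquad S^{n,j}(f)_t:=\sum_{k=1}^{\lfloor nt\rfloor}f(k/n,V_k)\,\eta_{k-j}.
\end{equation}
The sums $S^{n,j}$ are not martingale transforms, since $V_k$ contains $\eta_{k-j}$. We shall bound them without any regularity of $f$ and uniformly in $j$. The estimate is a discrete relative of Davie's bound for $\int\partial_xg(t,B_t)\dd t$ along Brownian paths \cite{Davie}. The use of Fourier inversion for functions of linear processes is familiar from \cite{Jeg}.

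In this section, $K,\kappa>0$ denote constants that depend only on $\mu$, $(A_j)$, $Q$ and $\rho$, and may change from line to line. All statements and proofs apply equally to the \emph{fresh} process $W^0_k:=\sum_{l=1}^kM_{k-l}\theta_l$ in place of $W_k$.

Put $N(\xi):=\sum_i|\xi_i|^{\alpha_i}$ and $\omega:=1\wedge N$. Then $\omega(\xi+\xi')\le2\omega(\xi)+2\omega(\xi')$. Also, $\omega(M^\top\xi)\le K\omega(\xi)$ for $M$ in a given bounded set of matrices commuting with $H$, because such matrices only mix coordinates with the same index.

\begin{lemma}\label{lem:cf}
We have $|1-\phi|\le K\omega$. Under \eqref{Cr}, also $|\phi|\le e^{-\kappa\omega}$. The law of $Z_1$ has an integrable characteristic function.
\end{lemma}
\begin{proof}
Let $\E e^{\ii\xi\cdot Z_t}=e^{-t\psi(\xi)}$. By \eqref{attr}, $n(1-\phi(n^{-H}\xi))\to\psi(\xi)$ locally uniformly, and $\psi(t^H\xi)=t\psi(\xi)$. The zeros of $\operatorname{Re}\psi$ form a closed group invariant under all $t^H$. If it were non-trivial, it would be non-discrete and so contain a line, which is excluded by the assumption on $Z_1$. Hence $\kappa N\le\operatorname{Re}\psi\le|\psi|\le KN$, which gives the last claim.

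For small $\xi\ne0$, take $n=\lfloor1/N(\xi)\rfloor$. Then $N(n^H\xi)\in[1/2,1]$, and the locally uniform convergence gives both bounds near the origin. Away from the origin the first bound is trivial. The second follows from \eqref{Cr}, since $|\phi(\xi)|=1$ would imply $|\phi(k\xi)|=1$ for all integers $k$.
\end{proof}

\begin{lemma}\label{lem:core}
Assume \eqref{S}. Let $j\ge0$, $m\ge1$, and let $\I\subset[4m,\infty)$ consist of at most $m$ consecutive integers. Let $\E h(\theta)=0$ and $\sigma^2:=\E|h(\theta)|^2<\infty$. For bounded Borel functions $g_k$,
\begin{equation}\label{core}
\E\Bigl|\sum_{k\in\I}g_k(W_k)h(\theta_{k-j})\Bigr|^2\le K\sigma^2\sum_{k\in\I}\bigl(m^{-\tau}\|g_k\|_2^2+e^{-\kappa m}\sup|g_k|^2\bigr).
\end{equation}
If $\I$ is a single point, $h(\theta)$ need not be centred.
\end{lemma}
\begin{proof}
We may take $h$ real-valued and $g_k\in L^2$. Choose $m_0\ge q$ with $|M_i^{-1}|\le K$ for $i\ge m_0$. For $m<m_0$ the claim follows from the Cauchy--Schwarz inequality, so let $m\ge m_0$.

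\emph{Step 1: smoothing by early innovations.} Choose disjoint sets $\Lambda_1,\Lambda_2\subset\{1,\dots,3m\}\setminus(\I-j)$ with $m$ elements each. For $l$ in these sets and $k\in\I$, we have $|M_{k,l}^{-1}|\le K$. By \eqref{S}, we may realise each $\theta_l$ by first marking $l$ with probability $\epsilon_0$, independently over $l$, and drawing $\theta_l$ from $\mu_1$ if $l$ is marked. Let $\G$ be the event that $\Lambda_2$ contains at least $q$ marks. It is independent of the variables $h(\theta_{k-j})$, $k\in\I$, and $\Pro(\G^c)\le Ke^{-\kappa m}$. By Cauchy--Schwarz, the contribution of $\G^c$ is bounded by the second term in \eqref{core}.

For $k,k'\in\I$ and $\xi,\xi'\in\R^d$, put $\lambda_l:=M_{k,l}^\top\xi+M_{k',l}^\top\xi'$ and
\[
\Phi_{kk'}(\xi,\xi'):=\Bigl|\E\Bigl[\ind_\G\prod_{l\in\Lambda_2}e^{\ii\lambda_l\cdot\theta_l}\Bigr]\Bigr|\;\prod_{l\in\Lambda_1}|\phi(\lambda_l)|^{1/2}.
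\]
The first factor is at most $1$. Conditioning on the marks bounds it by an average of products of $q$ factors $|\hat\mu_1(\lambda_l)|$. By H\"older's inequality, its integral in $\xi$ or in $\xi'$ is at most $K$. By Lemma \ref{lem:cf} and Jensen's inequality, the second factor is at most
\[
\frac1m\sum_{l\in\Lambda_1}e^{-\kappa m\omega(\lambda_l)}\le e^{-\kappa m}+\frac1m\sum_{l\in\Lambda_1}e^{-\kappa mN(\lambda_l)} .
\]
Since $\int e^{-\kappa mN(\lambda)}\dd\lambda=Km^{-\tau}$, we obtain
\begin{equation}\label{schur}
\sup_\xi\int\Phi_{kk'}\dd\xi'+\sup_{\xi'}\int\Phi_{kk'}\dd\xi\le Km^{-\tau}.
\end{equation}

\emph{Step 2: diagonal terms.} The measure $\E[\ind_\G h(\theta_{k-j})^2;W_k\in\mathrm dx]$ has Fourier transform bounded by $\sigma^2\Phi_{kk}(\xi,0)$. By \eqref{schur}, it has a density bounded by $K\sigma^2m^{-\tau}$. This bounds the diagonal terms and proves the last assertion. It also shows that $g\mapsto\ind_\G g(W_k)h(\theta_{k-j})$ is continuous from $L^2(\R^d)$ to $L^2(\Pro)$. On $\G$ we may therefore assume that the $g_k$ are Schwartz functions.

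\emph{Step 3: off-diagonal terms.} Let $r:=k-k'\in[1,m]$ and
\[
\Gamma:=\E\bigl[\ind_\G\, e^{\ii\xi\cdot W_k+\ii\xi'\cdot W_{k'}}h(\theta_{k-j})h(\theta_{k'-j})\bigr].
\]
This factorises over $\Lambda_2$ and the remaining single indices. As $h(\theta)$ is centred,
\[
\bigl|\E[h(\theta)e^{\ii\lambda\cdot\theta}]\bigr|^2\le\sigma^2\,\E|e^{\ii\lambda\cdot\theta}-1|^2\le K\sigma^2\omega(\lambda).
\]
We use this at the indices $k-j$ and $k'-j$. At least $r-m_0-1$ other indices satisfy $k'<l\le k-m_0$. For these, $\lambda_l=M_{k-l}^\top\xi$, so $|\phi(\lambda_l)|\le e^{-\kappa\omega(\xi)}$. The product of all the factors just mentioned is thus at most
\begin{equation}\label{twofactors}
K\sigma^2\bigl(\omega(\xi)+\omega(\xi')\bigr)e^{-\kappa r\omega(\xi)} .
\end{equation}
Note that \eqref{twofactors} uses only \eqref{Cr}. The indices in $\Lambda_1\cup\Lambda_2$ are different from those above. They contribute at most $\Phi_{kk'}e^{-\kappa mw}$, where $w:=\min_{l\in\Lambda_1}\omega(\lambda_l)$.

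Solving for $\xi$ or $\xi'$ in the minimising $\lambda_l$ gives $\omega(\xi)+\omega(\xi')\le K(\omega(\zeta)+w)$ for both $\zeta=\xi$ and $\zeta=\xi'$. In particular $r\omega(\zeta)\le K(r\omega(\xi)+mw)$. Since $we^{-\kappa mw/2}\le K/m$, it follows that
\[
|\Gamma|\le K\sigma^2\,\Phi_{kk'}(\xi,\xi')\min\{\pi_r(\xi),\pi_r(\xi')\},\qquad \pi_r(\zeta):=\omega(\zeta)e^{-\kappa r\omega(\zeta)}+\frac1m .
\]
Fourier inversion, the inequality $2ab\le a^2+b^2$ and \eqref{schur} now give
\[
\bigl|\E[\ind_\G\, g_k(W_k)g_{k'}(W_{k'})h(\theta_{k-j})h(\theta_{k'-j})]\bigr|\le K\sigma^2m^{-\tau}\int\bigl(|\hat g_k|^2+|\hat g_{k'}|^2\bigr)\pi_r\dd\zeta .
\]
Finally, $\sum_{r=1}^m\pi_r(\zeta)\le K$ for every $\zeta$. Sum over $k'<k$ and apply Plancherel's identity.
\end{proof}

The next step removes the restriction to late times and inserts a maximum. For $L\ge1$, put
\[
\Omega_{n,L}:=\bigl\{|k^{-H}W_k|\le L(n/k)^{1/(4d)}\text{ for all }1\le k\le n\bigr\}.
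\]
On this event $|V_k|\le L$ for $k\le n$, because $|(k/n)^H|\le(k/n)^{1/2}$.

\begin{prop}\label{prop:max}
We have $\Pro(\Omega_{n,L}^c)\le KL^{-\rho}$. Now assume \eqref{S}, let $h$ be centred as in Lemma \ref{lem:core}, and let $|g_k|\le1$ and $\|g_k\|_2\le\gamma\le\infty$. Put
\[
S_m:=\sum_{k=1}^mg_k(V_k)h(\theta_{k-j}),\qquad \Theta:=n^{-3/4}+\int_0^1\min\{L^dt^{-1/2},\gamma^2t^{-\tau-1/4}\}\dd t\le3L^d .
\]
There is a constant $L_0$ such that, for $L\ge L_0$, $x>0$ and $j\ge0$,
\begin{align}
\max_{m\le n}\Pro\bigl(\Omega_{n,L},\,|S_m|>x\bigr)&\le Kn\sigma^2\Theta x^{-2},\label{fixed}\\
\Pro\bigl(\Omega_{n,L},\,\max_{m\le n}|S_m|>x\bigr)&\le K\log^2(j+2)\,n\sigma^2\Theta x^{-2}.\label{maxi}
\end{align}
\end{prop}
\begin{proof}
By \eqref{mom} and Doob's inequality, $\sup_m\E(|Z^m|_1^*)^\rho<\infty$. Now
\begin{equation}\label{Xsum}
X^n_{k/n}=\sum_{i\ge0}A_i(\eta_{1-i}+\dots+\eta_{k-i}),
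\end{equation}
so subadditivity of $x^\rho$ gives $\E\max_{k\le m}|m^{-H}W_k|^\rho\le K$ for all $m$. Markov's inequality on dyadic blocks yields $\Pro(\Omega_{n,L}^c)\le KL^{-\rho}\sum_{2^r<2n}(2^r/n)^{\rho/(4d)}\le KL^{-\rho}$.

Let $\tilde g_k$ equal $g_k$ on $\{y:|(k/n)^{-H}y|\le L(n/k)^{1/(4d)}\}$ and zero elsewhere. Let $\tilde S_m$ be the corresponding sums, frozen after time $n$. They agree with $S_m$ on $\Omega_{n,L}$, and
\[
k^{-\tau}\|\tilde g_k(n^{-H}\cdot)\|_2^2=(n/k)^\tau\|\tilde g_k\|_2^2\le K\min\{L^d(n/k)^{1/4},\gamma^2(n/k)^\tau\}.
\]
For $r\ge2$, the block $[2^r,2^{r+1})$ splits into four intervals to which Lemma \ref{lem:core} applies with $m=2^{r-2}$. Terms with $k\le3$ are bounded directly. Applying Cauchy--Schwarz over the blocks with weights $(2^r/n)^{1/4}$, we find for every interval $\I\subset[1,n]$ that
\begin{equation}\label{additive}
\E\Bigl|\sum_{k\in\I}\tilde g_k(V_k)h(\theta_{k-j})\Bigr|^2\le\sum_{k\in\I}w_k,\qquad w_k:=K\sigma^2(n/k)^{1/4}\bigl((n/k)^\tau\|\tilde g_k\|_2^2+e^{-\kappa k}\bigr).
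\end{equation}
As $\sum_{k\le n}w_k\le Kn\sigma^2\Theta$, this proves \eqref{fixed}.

For \eqref{maxi} we adapt Ottaviani's argument. Let $b:=j+1$, and let $O$ be the maximum of $|\tilde S_m-\tilde S_a|$ over multiples $a\ge0$ of $b$ and $a\le m\le a+b$. The Rademacher--Menshov inequality for sums satisfying \eqref{additive} (see \cite{Serfling}), applied on each block, gives
\begin{equation}\label{osc}
\E O^2\le K\log^2(j+2)\,n\sigma^2\Theta .
\end{equation}
For $a\ge0$, the variable $W_{a+k}$ is an $\F_a$-measurable vector plus the fresh process built from $\theta_{a+1},\theta_{a+2},\dots$. The factors $h(\theta_{k-j})$ in $\tilde S_n-\tilde S_{a+b}$ involve only these new innovations. Translation preserves the assumed bounds on the $g_k$. Hence \eqref{fixed} for the fresh process gives
\[
\Pro\bigl(|\tilde S_n-\tilde S_{a+b}|>x\mid\F_a\bigr)\le KL^{-\rho}+Kn\sigma^2\Theta x^{-2}.
\]
Choose $L_0$ so that the first term is at most $1/4$. We may assume the same of the second, as otherwise \eqref{maxi} is trivial. Let $\varsigma$ be the first multiple $a$ of $b$ with $|\tilde S_a|>3x$. Then
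\[
\tfrac12\Pro(\varsigma<\infty)\le\Pro\bigl(\varsigma<\infty,\,|\tilde S_n-\tilde S_{\varsigma+b}|\le x\bigr)\le\Pro(|\tilde S_n|>x)+\Pro(O>x).
\]
On $\{\varsigma=\infty\}$ we have $\max_m|\tilde S_m|\le3x+O$. Now \eqref{maxi} follows from \eqref{additive} and \eqref{osc}.
\end{proof}

\begin{cor}\label{cor:est}
Assume \eqref{S}.

\noindent{\rm(a)} For $L\ge L_0$ there is $K_L<\infty$ such that, for all $n$, $j$, $t\le1$ and all Borel $g$ with $|g|\le1$ on $[0,1]\times\{|x|\le L\}$,
\[
\E\bigl[\ind_{\Omega_{n,L}}|S^{n,j}(g)_t|^\rho\bigr]\le K_L,\qquad \E\bigl[\ind_{\Omega_{n,L}}(|S^{n,j}(g)|^*_1)^\rho\bigr]\le K_L\log^\rho(j+2).
\]
{\rm(b)} Let $g_r\to0$ in $\C$ and $n=n_r\to\infty$. For fixed $j$, both $|S^{n,j}(g_r)|_1^*$ and $n^{-1}\sum_{k\le n}|g_r(k/n,V_k)|$ tend to zero in probability.
\end{cor}
\begin{proof}
With $b_n:=\E[\eta_1\ind_{\{|\eta_1|\le1\}}]$, write
\begin{equation}\label{split}
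\eta_k=h_n(\theta_k)+b_n+\eta_k\ind_{\{|\eta_k|>1\}} .
\end{equation}
By \eqref{mom}, $h_n(\theta)$ is centred with $n\sigma^2\le K$, and the total variation on $[0,1]$ of the last two parts has a bounded $\rho$-th moment. Integrating the tails in Proposition \ref{prop:max} proves (a).

For (b), fix $L$ and work on $\Omega_{n,L}$. We may assume that $g_r$ vanishes for $|x|>L$ and that $|g_r|\le1$. Then $\gamma:=\sup_{t\le1}\|g_r(t,\cdot)\|_2\to0$, so $\Theta\to0$ and \eqref{maxi} handles $h_n$. Put $\chi_k:=n^{-1}+\ind_{\{|\eta_{k-j}|>1\}}$, so that $\E\chi_k\le K/n$. The single-point case of Lemma \ref{lem:core} gives
\[
\E\sum_{k\le n}g_r(k/n,V_k)^2\chi_k\le\frac Kn\sum_{k\le n}\min\bigl\{1,\gamma^2(n/k)^\tau+e^{-\kappa k}\bigr\}\to0 .
\]
The remaining claims follow by Cauchy--Schwarz, since $\sum_{k\le n}|\eta_{k-j}|^2$ is tight. Finally let $L\to\infty$.
\end{proof}

Replacing $n$ by $\lceil T\rceil n$ and rescaling $g$, we obtain the same conclusions on any interval $[0,T]$.

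\section{Functional CLTs for feedback integrands}\label{sec:clt}

We first find the limit of each lag. Shifting time so that its jumps coincide with those of $Z^n$, put
\[
J^{n,j}(f)_t:=S^{n,j}(f)_{t+j/n}-S^{n,j}(f)_{j/n}=\sum_{l=1}^{\lfloor nt\rfloor}f\bigl((l+j)/n,V_{l+j}\bigr)\eta_l .
\]
For $f\in C^1$ and a matrix $M$ commuting with $H$, define
\begin{align}
J^M(f)_t:={}&\int_0^tf(s,AZ_{s-})\dd Z_s+\int_0^t\Sigma M^\top\nabla_xf(s,AZ_s)\dd s\notag\\
&+\sum_{s\le t}\bigl[f(s,AZ_{s-}+M\Delta Z_s)-f(s,AZ_{s-})\bigr]\Delta Z_s .\label{smooth}
\end{align}
We shall use the following classical theorem \cite{KP}, \cite[Thm.~VI.6.22]{JS}. Suppose $G^n$ is the sum of a martingale with uniformly bounded jumps and an adapted process of tight total variation on compacts. This is a special case of a good decomposition. If $F^n$ is adapted and $(F^n,G^n)\Rightarrow(F,G)$ in J1, then $(F^n,G^n,\int F^n_-\dd G^n)\Rightarrow(F,G,\int F_-\dd G)$ in J1.

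\begin{lemma}\label{lem:trig}
For a trigonometric polynomial $p$, we have $(Z^n,J^{n,j}(p))\Rightarrow(Z,J^{M_j}(p))$ in J1. The convergence is joint over finitely many choices of $p$, $j$ and $Q$. Neither \eqref{S} nor \eqref{Cr} is needed.
\end{lemma}
\begin{proof}
By linearity, take $p(s,x)=e^{\ii(as+\xi\cdot x)}$, and write $M=M_j$. For $l\ge1$ we have $V_{l+j}=\tilde V_l+M\eta_l$, where $\tilde V_l$ is $\F_{l+j}$-measurable and does not involve $\theta_l$. Put
\[
y_l:=e^{\ii\xi\cdot M\eta_l}\eta_l,\qquad G^n_t:=\sum_{l=1}^{\lfloor nt\rfloor}y_l,\qquad D_l:=p\bigl((l+j)/n,\tilde V_l\bigr)-p\bigl(l/n,AZ^n_{(l-1)/n}\bigr).
\]
Then
\begin{equation}\label{trigdec}
J^{n,j}(p)_t=\int_0^tp(s,AZ^n_{s-})\dd G^n_s+\sum_{l\le nt}D_ly_l .
\end{equation}
For $k\le nT$, the $i$-th bracket in \eqref{Xsum} differs from $Z^n_{k/n}$ by a variable with $\rho$-th moment at most $\min\{K_T,2i\,\E|\eta_1|^\rho\}$. Dominated convergence gives
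\begin{equation}\label{close}
\max_{k\le nT}\E|X^n_{k/n}-AZ^n_{k/n}|^\rho\to0,
\end{equation}
and hence $\max_{l\le nT}\E|D_l|^2\to0$.

Outside an event of probability $O(R^{-\rho})$, we may replace $y_l$ by $y'_l:=y_l\ind_{\{|\eta_l|\le R\}}$ for all $l\le nT$. By \eqref{mom}, $|\E y'_l|+\E|y'_l|^2=O(1/n)$. The variables $D_l(y'_l-\E y'_l)$ are $\F_{l+j}$-measurable and centred given $\F_{l-1}$. They are therefore martingale differences along each residue class modulo $j+1$. By Doob's inequality, the last sum in \eqref{trigdec} tends to zero u.c.p.

By \eqref{split}, the theorem quoted above applies to $Z^n$. Integration by parts gives $(Z^n,[Z^n])\Rightarrow(Z,[Z])$ for the quadratic variation matrices. Now
\[
G^n_t=Z^n_t+\ii[Z^n]_tM^\top\xi+\sum_{s\le t}\varrho(\Delta Z^n_s),\qquad\varrho(z):=(e^{\ii\xi\cdot Mz}-1-\ii\xi\cdot Mz)z=O(|z|^3).
\]
Jumps of size at most $\epsilon$ contribute $O(\epsilon\operatorname{tr}[Z^n]_t)$ to the last sum, and the larger jumps converge jointly in J1. Hence $(Z^n,G^n)\Rightarrow(Z,G)$, where
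\[
G_t=Z_t+\ii t\Sigma M^\top\xi+\sum_{s\le t}(e^{\ii\xi\cdot M\Delta Z_s}-1)\Delta Z_s .
\]
The total variation of $G^n-Z^n$ is $O(\operatorname{tr}[Z^n]_t)$, so the quoted theorem also applies to $G^n$. The limit $\int p(s,AZ_{s-})\dd G_s$ equals \eqref{smooth}. Stacking finitely many $G^n$ into one vector gives the joint statement.
\end{proof}

For irregular $f$, the second term in \eqref{smooth} has no meaning, and there is no evident reason for the series to converge. The expression as a whole still extends.

\begin{prop}\label{prop:J}
The map $J^M$ has a unique linear extension from $C^1$ to $\C$, with values in the c\`adl\`ag processes adapted to $Z$, such that $f_r\to f$ in $\C$ implies $J^M(f_r)\to J^M(f)$ u.c.p. Almost surely, for all $s$,
\begin{equation}\label{jumps}
\Delta J^M(f)_s=f(s,AZ_{s-}+M\Delta Z_s)\Delta Z_s .
\end{equation}
If $\Sigma=0$, as is the case when all $\alpha_i<2$, then
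\begin{equation}\label{pv}
J^M(f)_t=\int_0^tf(s,AZ_{s-})\dd Z_s+\lim_{\epsilon\downarrow0}\sum_{s\le t,\,|\Delta Z_s|>\epsilon}\bigl[f(s,AZ_{s-}+M\Delta Z_s)-f(s,AZ_{s-})\bigr]\Delta Z_s,
\end{equation}
where the limit exists u.c.p. Finally, if \eqref{S} holds and $f_n\to f$ in $\C$, then for every $\ell$
\begin{equation}\label{J1}
\bigl(Z^n,J^{n,0}(f_n),\dots,J^{n,\ell}(f_n)\bigr)\Rightarrow\bigl(Z,J^{M_0}(f),\dots,J^{M_\ell}(f)\bigr)\quad\text{in J1},
\end{equation}
and this holds jointly for finitely many sequences $(f_n)$.
\end{prop}
\begin{proof}
Under \eqref{S}, Corollary \ref{cor:est}(b) holds along every sequence $n_r\to\infty$. Therefore
\begin{equation}\label{equi}
g_r\to0\text{ in }\C\quad\Longrightarrow\quad\lim_r\limsup_n\Pro\bigl(|J^{n,j}(g_r)|^*_T>x\bigr)=0\quad\text{for all }T,x>0 .
\end{equation}
Consider the \emph{reference model} in which $\theta$ has the law of $Z_1$, $A_0=A$, $A_j=0$ for $j\ge1$, and $Q=MA^{-1}$. It satisfies \eqref{S} by Lemma \ref{lem:cf}, and it has $M_0=M$. Let $p_r\to f$ in $\C$ be trigonometric polynomials. By Lemma \ref{lem:trig}, \eqref{equi} and the portmanteau theorem, $J^M(p_r)$ is Cauchy u.c.p. Its limit does not depend on the choice of $(p_r)$, and we call it $J^M(f)$. For $f\in C^1$ we may choose $p_r$ to converge locally in $C^1$, so this agrees with \eqref{smooth}.

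In any model satisfying \eqref{S}, write $f_n=(f_n-f)+(f-p_r)+p_r$. Corollary \ref{cor:est}(b), \eqref{equi} and Lemma \ref{lem:trig} handle the three terms, and \eqref{J1} follows from \cite[Thm.~3.2]{Bill}. Combining \eqref{J1} and \eqref{equi} in the reference model proves the continuity of $J^M$. Uniqueness follows from density.

The variable $AZ_s$ has a density for $s>0$. By the compensation formula and dominated convergence,
\begin{align*}
\E\sum_{s\le T,\,|\Delta Z_s|>\epsilon}&1\wedge|p_r-f|(s,AZ_{s-}+M\Delta Z_s)\\
&=\int_0^T\!\!\int_{|z|>\epsilon}\E\bigl[1\wedge|p_r-f|(s,AZ_s+Mz)\bigr]\nu(\mathrm dz)\dd s\to0 .
\end{align*}
So \eqref{jumps} passes from $p_r$ to $f$.

Now let $\Sigma=0$. Let $R^\epsilon(f)$ be $J^M(f)$ minus the right side of \eqref{pv} at level $\epsilon$. The last display, used for $M$ and for $0$, and the continuity of the It\^o integral show that $R^\epsilon(p_r)\to R^\epsilon(f)$ u.c.p. By scaling, $\nu$ charges no sphere centred at the origin. For a trigonometric polynomial $p$, Lemma \ref{lem:trig} thus shows that $R^\epsilon(p)$ is the weak limit, in the reference model, of
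\[
\sum_{k\le nt}\bigl[p(k/n,AZ^n_{(k-1)/n}+M\eta_k)-p(k/n,AZ^n_{(k-1)/n})\bigr]\eta_k\ind_{\{|\eta_k|\le\epsilon\}} .
\]
Centring the last factor changes the sum by $O(n^{-1}\sum_{k\le nt}1\wedge|\eta_k|)$, which vanishes in probability. The centred factor has $n\sigma^2\to s_\epsilon:=\int_{|z|\le\epsilon}|z|^2\nu(\mathrm dz)$. Proposition \ref{prop:max}, applied to the reference models for $M$ and $0$, gives
\[
\Pro\bigl(|R^\epsilon(p)|^*_1>x\bigr)\le KL^{-\rho}+KL^ds_\epsilon x^{-2}\sup_{t\le1,\,|y|\le L}|p(t,y)|^2 .
\]
Take $p=p_r$, and let $r\to\infty$, then $\epsilon\to0$, then $L\to\infty$. This proves \eqref{pv} on $[0,1]$, and the same argument applies on $[0,T]$.
\end{proof}

In view of \eqref{lags}, the candidate limit of $I^n(f)$ is
\begin{equation}\label{I}
I(f):=\sum_{j\ge0}B_jJ^{M_j}(f).
\end{equation}
After a large innovation, $I^n(f)$ makes one step for each lag. This staircase need not be monotone, so we cannot expect M1 convergence in general.

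We use the space $\mathscr D$ of decorated paths from \cite{CKM}. A decorated path assigns to each $t\in[0,T]$ a c\`adl\`ag excursion $\hat x(t)$ on $[0,1]$. The map $t\mapsto\hat x(t)(1)$ must be c\`adl\`ag, and only finitely many excursions may have diameter above any given $\epsilon>0$. Inserting the non-constant excursions on extra time intervals of total length $\delta$ gives an ordinary path $\hat x^\delta$. The distance between $\hat x$ and $\hat y$ is $\lim_{\delta\to0}\mathrm d_{\rm J1}(\hat x^\delta,\hat y^\delta)$. Ordinary paths are given constant excursions, and $\mathscr D$ is then the completion of Skorokhod space in the J1 metric \cite[Thm.~1.2]{CKM}. We decorate $I(f)$ with its staircases:
\[
\hat I(f)(t)(u):=I(f)_{t-}+\sum_{j\ge0}\ind_{\{u\ge1-2^{-j-1}\}}\,f(t,AZ_{t-}+M_j\Delta Z_t)\,B_j\Delta Z_t,\qquad u\in[0,1].
\]

\begin{theorem}\label{thm:main}
Assume \eqref{attr}, \eqref{filter} and \eqref{S}, and let $f_n\to f$ in $\C$.

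\noindent{\rm(i)} The series \eqref{I} converges in probability at each time. The finite-dimensional distributions of $I^n(f_n)$ converge to those of $I(f)$, jointly with $Z^n\Rightarrow Z$ in J1.

\noindent{\rm(ii)} Suppose also that
\begin{equation}\label{log}
\sum_{j\ge0}\bigl(|B_j|\log(j+2)\bigr)^\rho<\infty .
\end{equation}
Then \eqref{I} converges u.c.p., and $I^n(f_n)\Rightarrow\hat I(f)$ in $\mathscr D$ on every interval $[0,T]$.

\noindent{\rm(iii)} If \eqref{log} holds, $f\ge0$, and the $B_j$ are diagonal with non-negative entries, then each coordinate of $I^n(f_n)$ converges weakly in M1 to that of $I(f)$.

Parts {\rm(i)} and {\rm(ii)} remain true when the integrals of finitely many sequences $(f_n)$ are stacked into one path.
\end{theorem}
\begin{proof}
Put $I^{n,\ell}_t:=\sum_{j\le\ell}B_jJ^{n,j}(f_n)_{t-j/n}$, with paths equal to zero at negative times. It differs from $\sum_{j\le\ell}B_jS^{n,j}(f_n)_t$ by a fixed number of initial terms, which vanish in probability. By \eqref{jumps}, the limits in \eqref{J1} have no fixed discontinuities. Hence the finite-dimensional distributions of $(S^{n,j}(f_n))_{j\le\ell}$ converge to those of $(J^{M_j}(f))_{j\le\ell}$.

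Take $T=1$ for simplicity of notation. By Corollary \ref{cor:est}(a), for $\ell<\ell'\le\infty$ and $t\le1$,
\begin{equation}\label{tail}
\sup_n\Pro\Bigl(\Bigl|\sum_{\ell<j\le\ell'}B_jS^{n,j}(f_n)_t\Bigr|>x\Bigr)\le KL^{-\rho}+K'_Lx^{-\rho}\sum_{j>\ell}|B_j|^\rho .
\end{equation}
For finite $\ell'$ this bound passes to the limit, so \eqref{I} is Cauchy in probability. With $\ell'=\infty$, it gives (i) by \cite[Thm.~3.2]{Bill}.

The same bound holds with a supremum over $t$ inside the probability if $|B_j|$ is replaced by $|B_j|\log(j+2)$. Under \eqref{log}, the series \eqref{I} therefore converges u.c.p., and
\begin{equation}\label{unif}
\lim_\ell\limsup_n\Pro\bigl(|I^n(f_n)-I^{n,\ell}|^*_T>x\bigr)=0\qquad\text{for all }x>0.
\end{equation}
Let $\hat I^\ell$ be defined like $\hat I(f)$, using only the lags $j\le\ell$. Since $f$ is locally bounded and $\sum_j|B_j|<\infty$, we have $\hat I^\ell\to\hat I(f)$ in probability, uniformly in $(t,u)$. The uniform distance dominates both the M1 distance and that of $\mathscr D$. It remains to treat $I^{n,\ell}$ for fixed $\ell$, and by Skorokhod's representation we may take \eqref{J1} to hold almost surely.

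Write $x^n\to x$ for this J1 convergence. Let $\epsilon>0$ be different from all jump sizes of $x$. The jumps of $x$ larger than $\epsilon$ occur at finitely many times $t_i\in(0,T)$. For large $n$, those of $x^n$ occur at times $t^n_i\to t_i$, and they converge. After subtracting these jumps, we are left with paths $\bar x^n\to\bar x$ in J1, where $\bar x$ has jumps of size at most $\epsilon$. Thus
\[
\lim_{\delta\to0}\limsup_n\sup_{|s-t|\le\delta}|\bar x^n_s-\bar x_t|\le\epsilon .
\]
In $I^{n,\ell}$, the $i$-th large jump becomes $\ell+1$ steps at the times $t_i^n+j/n$. Their sizes converge, in the same order, to the steps of the excursion $\hat I^\ell(t_i)$. A piecewise linear time change within $\delta+o(1)$ of the identity matches these steps in the $\delta$-extensions. All other excursions have diameter $O(\epsilon)$. So the upper limit of the distance from $I^{n,\ell}$ to $\hat I^\ell$ is $O(\epsilon)$, and (ii) follows.

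For (iii) we argue as Tyran-Kami\'nska does for partial sums \cite{TK}. Each summand of $I^{n,\ell}$ converges in J1, hence in M1. By \eqref{jumps}, the limiting summands have no simultaneous jumps of opposite sign in any coordinate. Addition is M1 continuous at such scalar paths \cite[Thm.~12.7.3]{Whitt}.
\end{proof}

\begin{remark}\label{rem:scalar}
Let $d=1$, $Q=0$ and $A_j=B_j=c_j$ with $\sum_jc_j=1$, and let $f$ not depend on time. If $\alpha<2$ and $Z$ jumps from $x$ to $x+z$, then $I(f)$ jumps by
\[
\sum_{j\ge0}f\bigl(x+(c_0+\dots+c_{j-1})z\bigr)\,c_jz .
\]
For $c_j\ge0$, this is a left Riemann sum for $\int_x^{x+z}f$. The It\^o integral uses the trivial partition, and the Marcus integral uses the exact value. Since interior values of $f$ appear, the limit is in general not a combination of the It\^o integral and a covariation either. Filters that give the same limit $Z$ can thus give different integrals. For $\alpha=2$ this dependence collapses to a single constant, because $J^M(f)=\int f(Z)\dd Z+M[f(Z),Z]$ with the covariation of \cite{BY,FPS}.
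\end{remark}

\section{Endogenous cointegration in econometrics}

Paulauskas \& Rachev \cite{PR} study linear cointegration with i.i.d.\ innovations of several tail indices. In \cite[Prop.~3.3]{SW}, the innovations may be linear processes and the integrand may be a continuous function of the regressor, but the regressor is independent of the errors. Under \eqref{S}, we can dispense with both continuity and independence. Let $v_k$ be the last coordinate of $\sum_jB_j\theta_{k-j}$, let $F=(F_1,\dots,F_m)^\top$ with $F_i\in\C$, and consider
\[
y_k=b^\top F(k/n,X^n_{k/n})+v_k,\qquad k=1,\dots,n .
\]

\begin{prop}
Assume \eqref{S}, take $Q=\mathrm{Id}$, and suppose $\Psi:=\int_0^1FF^\top(s,AZ_s)\dd s$ is almost surely invertible. Then the least squares estimator satisfies
\[
n^{1-1/\alpha_d}(\hat b_n-b)\Rightarrow\Psi^{-1}\bigl(I(F_i)^{(d)}_1\bigr)_{i\le m}.
\]
\end{prop}
\begin{proof}
The left side is $\Psi_n^{-1}(I^n(F_i)_1^{(d)})_{i\le m}$, where $\Psi_n:=n^{-1}\sum_kFF^\top(k/n,V_k)$. For a trigonometric polynomial $p$, \eqref{close} gives $n^{-1}\sum_kp(k/n,V_k)=\int_0^1p(s,AZ^n_s)\dd s+o_{\Pro}(1)$. Approximate the entries of $FF^\top$ in $\C$ and use Corollary \ref{cor:est}(b). This shows that $\Psi_n\Rightarrow\Psi$ jointly with the convergence in Theorem \ref{thm:main}(i).
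\end{proof}

The bias can be read off from \eqref{pv}. For example, in the setting of Remark \ref{rem:scalar} with \eqref{S}, $\alpha<2$ and $c_j\ge0$, the sign statistic satisfies
\[
\int_0^1\operatorname{sgn}(X^n_{s-})\dd X^n_s\Rightarrow\int_0^1\operatorname{sgn}(Z_{s-})\dd Z_s+2\sum_{j\ge1}c_j\sum_{s\le1}|\Delta Z_s|\,\ind_{\{Z_{s-}(Z_{s-}+M_j\Delta Z_s)<0\}} .
\]

\section{Feedback strategies in mathematical finance}

For correlated tick-by-tick prices, \cite[Sect.~4.2]{SW} restores stability of the financial gain by delaying the strategy or limiting its speed. We consider instead strategies that react at once to the current price, and possibly discontinuously.

\subsection{On stability for coupled and correlated CTRWs}

Let the first coordinate of $\theta_k$ be a strictly positive waiting time with index $\alpha_1=\beta<1$. It may depend on the other coordinates, which drive the prices. Take $A_j=B_j=\operatorname{diag}(\ind_{\{j=0\}},C_j)$ and $Q=\operatorname{diag}(1,0,\dots,0)$, and write $X^n=(D^n,R^n)$. The first coordinate $D$ of $Z$ is a $\beta$-stable subordinator. Put
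\[
E^n_t:=n^{-1}\max\{k:D^n_{k/n}\le t\},\qquad E_t:=\inf\{s:D_s>t\},\qquad P^n_t:=R^n_{E^n_t}.
\]
Then $P^n$ is a CTRW that may be both coupled and correlated. Its scale parameter in the convention of \cite{SW} is $n^{1/\beta}$. A function of calendar time and price is now a function of the state in $\R^d$, so it needs no continuity in either variable.

\begin{prop}
Assume \eqref{S} for the joint law of waiting times and innovations, and assume \eqref{log}. For every locally bounded Borel $f:\R\times\R^{d-1}\to\R$, the finite-dimensional distributions of $\int_0^tf(s,P^n_{s-})\dd P^n_s$, $t>0$, converge to those of the last $d-1$ coordinates of $I(f)_{E_t-}$.
\end{prop}
\begin{proof}
Since $V_k=(D^n_{k/n},R^n_{(k-1)/n})$, the gain consists of the last $d-1$ coordinates of $I^n(f)_{E^n_t}$. As $E^n_t$ is tight, \eqref{unif} reduces the claim to $I^{n,\ell}$. Take \eqref{J1} to hold almost surely. For fixed $t>0$, a stable subordinator almost surely satisfies $D_{E_t-}<t<D_{E_t}$. For large $n$, the jump of $Z^n$ that converges to $\Delta Z_{E_t}$ therefore occurs at time $E^n_t+1/n$. The times $E^n_t-j/n$ precede it and tend to $E_t$. By J1 convergence, $J^{n,j}(f)_{E^n_t-j/n}\to J^{M_j}(f)_{E_t-}$ for each $j$.
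\end{proof}

\subsection{On the role of Cram\'er's condition}

A feedback strategy can exploit correlation if the fine digits of the price reveal the latest innovation. The next theorem says exactly which innovation laws rule this out when the initial price has a density. In this subsection, $d=1$, $Q=0$ and $A_j=B_j=c_j$.

\begin{theorem}\label{thm:cramer}
Assume \eqref{attr} with $1<\alpha\le2$. Let $\Xi$ have a density and be independent of the innovations, and put $G^n(f)_t:=\int_0^tf(\Xi+X^n_{s-})\dd X^n_s$. The following are equivalent.

\noindent{\rm(a)} Cram\'er's condition \eqref{Cr} holds.

\noindent{\rm(b)} For every absolutely summable filter with non-zero sum and every Borel $f\in L^2_{\rm loc}(\R)$, the finite-dimensional distributions of $G^n(f)$ converge.

\noindent{\rm(c)} For every filter $(a,1-a,0,\dots)$ with $0<a<1$ and every bounded continuous $f$, the sequence $G^n(f)_1$ is tight.

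For locally bounded $f$, the limit in {\rm(b)} is $I(f(x+\cdot))$ conditionally on $\Xi=x$. If \eqref{Cr} fails, then for each $a$ in a residual subset of $(0,1)$, tightness fails for a residual set of $f\in C_b(\R)$.
\end{theorem}
\begin{proof}
Assume (a), take $\rho=1$ and fix $t$. Let $h_n$ be as in \eqref{split}. The bound \eqref{twofactors} with $\xi'=-\xi$ gives, uniformly in $\xi$, $j$ and $n$,
\[
\E\Bigl|\sum_{k\le nt}e^{\ii\xi W_k}h_n(\theta_{k-j})\Bigr|^2\le Knt\sigma^2\Bigl(1+\sum_{r\ge1}\omega(\xi)e^{-\kappa r\omega(\xi)}\Bigr)\le Kt .
\]
Apply Plancherel's identity in the starting point to this part of \eqref{split}, and Minkowski's inequality to the other two parts. For $g\in L^2$ we obtain
\begin{equation}\label{avg}
\E\Bigl(\int|S^{n,j}(g(x+\cdot))_t|^2\dd x\Bigr)^{1/2}\le K_t\|g\|_2 .
\end{equation}
Let $\varpi$ be the density of $\Xi$. For any set $\mathcal N$ of lags and $R,y>0$, \eqref{avg} and $1\wedge u\le\sqrt u$ yield
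\[
\Pro\Bigl(\Bigl|\sum_{j\in\mathcal N}c_jS^{n,j}(g(\Xi+\cdot))_t\Bigr|>y\Bigr)\le\Pro(\varpi(\Xi)>R)+\frac{K_t\sqrt R}{y}\,\|g\|_2\sum_{j\in\mathcal N}|c_j| .
\]
Since $|\Xi|+|X^n|^*_t$ is tight, we may cut off $f$ outside a large interval. It follows that $G^n(f)_t$ is approximated in probability, uniformly in $n$, by sums with finitely many lags and a trigonometric polynomial in place of $f$. These converge by Lemma \ref{lem:trig}, applied conditionally on $\Xi$. The finite-dimensional laws of $G^n(f)$ are therefore Cauchy in the Prokhorov metric, which proves (b). The limit depends on $\mu$ only through the law of $Z$. To identify it, take $\theta$ distributed as $Z_1$ and apply Theorem \ref{thm:main}(i) conditionally on $\Xi$.

Clearly (b) implies (c). Now suppose that \eqref{Cr} fails. Along some sequence $\xi'_m\to\infty$, the values $\phi(\xi'_m)$ converge to a point of the unit circle, and then $e^{\ii\xi'_m\theta}$ converges to that point in probability. Differences along a sparse subsequence give $\xi_m\to\infty$ with $e^{\ii\xi_m\theta}\to1$ in probability. Since $\alpha>1$, we have $\E\theta=0$, and $\phi$ is $C^1$ and non-constant. Fix $\xi_*$ with $\phi'(\xi_*)\ne0$. The sets
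\[
\mathcal O_r:=\bigl\{a\in(0,1):\ \E|e^{\ii\xi\theta}-1|+\E|e^{\ii a\xi\theta}-e^{\ii\xi_*\theta}|<1/r\text{ for some }\xi\bigr\}
\]
are open. They are also dense: given integers $0<u<v$, take $\xi=v\xi_m$ and $a=u/v+\xi_*/(v\xi_m)$ with $m$ large. By Baire's theorem, $\bigcap_r\mathcal O_r$ is residual.

Fix $a$ in this intersection, with corresponding frequencies $\xi^{(r)}$. For the filter $(a,1-a)$,
\[
n^{1/\alpha}X^n_{k/n}=\theta_0+\dots+\theta_{k-1}+a(\theta_k-\theta_0).
\]
Put $f_{n,r}(x):=\exp(\ii\xi^{(r)}n^{1/\alpha}x)$. For fixed $n$ and $r\to\infty$, we get in probability
\[
|G^n(f_{n,r})_1|\to n^{-1/\alpha}\Bigl|\sum_{k=1}^ne^{\ii\xi_*\theta_{k-1}}\bigl(a\theta_k+(1-a)\theta_{k-1}\bigr)\Bigr| .
\]
By the ergodic theorem, the right side is almost surely asymptotic to $(1-a)|\phi'(\xi_*)|n^{1-1/\alpha}$. Taking real and imaginary parts, we see that $\{G^n(f)_1:n\ge1,\ f\in C_b,\ |f|\le1\}$ is not tight. So the continuous linear maps $f\mapsto G^n(f)_1$ from $C_b(\R)$ to $L^0(\Pro)$ are not equicontinuous. By the Banach--Steinhaus theorem for topological vector spaces \cite[Thm.~2.5]{RudinFA}, the set of $f$ for which $(G^n(f)_1)_n$ is tight is meagre. Thus (c) fails.
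\end{proof}

In particular, innovations on a tick grid always allow exploding gains for some two-term filter and some fixed bounded continuous strategy. The necessity proof did not use the density of $\Xi$, so \eqref{Cr} is also necessary from a fixed starting point. There, however, it is not sufficient.

\begin{prop}
There are bounded symmetric innovations with $\phi(\xi)\to0$ as $|\xi|\to\infty$, and a bounded continuous $f$, such that $\int_0^1f(X^n_{s-})\dd X^n_s$ is not tight for the filter $(1,1,0,\dots)$. Hence \eqref{S} cannot be replaced by \eqref{Cr} in Theorem \ref{thm:main}.
\end{prop}
\begin{proof}
Rudin \cite{Rudin} constructed a compact set $P\subset\R$, linearly independent over $\mathbb Q$, which carries a probability measure whose Fourier transform vanishes at infinity. Let $\theta$ be a sample from this measure multiplied by an independent uniform sign. Then $\alpha=2$. The measure has no atoms, so the $|\theta_k|$ are almost surely distinct. For $k\ge1$,
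\[
\sqrt n\,X^n_{k/n}=\theta_0+2(\theta_1+\dots+\theta_{k-1})+\theta_k .
\]
A real number has at most one representation as an integer combination of distinct points of $P$. If exactly two of its coefficients have modulus one, let $g$ be the sum of those two terms. Let $g=0$ otherwise. This function is bounded. It is Borel, because its graph over the set where the first rule applies is $\sigma$-compact. Almost surely $g(\sqrt nX^n_{k/n})=\theta_0+\theta_k$ for $k\ge1$, and hence
\[
\int_0^1g(\sqrt nX^n_{s-})\dd X^n_s=\frac1{\sqrt n}\sum_{k=2}^n(\theta_0+\theta_{k-1})(\theta_k+\theta_{k-1})\sim\sqrt n\,\E\theta^2 .
\]
For fixed $n$, Lusin's theorem lets us approximate the left side in probability using continuous functions bounded by $\sup|g|$. The Banach--Steinhaus argument above completes the proof.
\end{proof}

We do not know the exact condition on $\mu$ for a fixed starting point.

\section{Reserves with feedback investments in insurance mathematics}

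In \cite[Sect.~5]{SW}, the claims and the risky asset are independent and the whole reserve is invested. Suppose instead that returns and net cash flows are coordinates of one moving average, and that the amount invested is $f(t,X^n_{t-})g(U^n_{t-})$. Here $f$ is a rule such as a stop-loss threshold, and $g$ is a smooth bounded function of the reserve $U^n$. With $Q=0$, this leads to equations of the form
\begin{equation}\label{sde}
U^n_t=u+\sum_{i=1}^r\int_0^tg_i(U^n_{s-})\,f_i(s,X^n_{s-})\dd Y^n_s=u+\sum_{i=1}^r\int_0^tg_i(U^n_{s-})\dd I^n(f_i)_s .
\end{equation}
To pass to the limit, we show that an irregular integrand preserves the $p$-variation bounds of the noise. Put $\bar\alpha:=\max_i\alpha_i$.

\begin{prop}\label{prop:pvar}
Assume \eqref{S}, and let only finitely many $B_j$ be non-zero. For $f\in\C$ and $p\ge1$ with $p>\bar\alpha$, the $p$-variation of $I^n(f)$ on $[0,T]$ is tight.
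\end{prop}
\begin{proof}
Take $T=1$ and, by localisation, $|f|\le1$. It suffices to treat $S_l:=S^{n,j}(f)_{l/n}$ for fixed $j$. Condition on $\F_a$ as in the proof of Proposition \ref{prop:max}, and apply Corollary \ref{cor:est}(a) to the fresh process with $m$ in place of $n$. Since $|(m/n)^H|\le(m/n)^{1/\bar\alpha}$, we obtain $K_0$ such that
\[
\Pro\Bigl(\max_{j\le l\le m}|S_{a+l}-S_{a+j}|>K_0(m/n)^{1/\bar\alpha}\Bigm|\F_a\Bigr)\le\tfrac12\qquad\text{for all }a\ge0,\ m\le n .
\]
For $0<\epsilon\le1$, let $\varsigma_0:=0$, and let $\varsigma_{i+1}$ be the first $l>\varsigma_i+j$ with $|S_l-S_{\varsigma_i+j}|>K_0\epsilon$. Taking $m=\lfloor n\epsilon^{\bar\alpha}\rfloor$ shows that $\varsigma_{i+1}-\varsigma_i\ge n\epsilon^{\bar\alpha}$ with probability at least $1/2$ given $\F_{\varsigma_i}$. At most $\epsilon^{-\bar\alpha}+1$ such gaps can start in $[0,n]$. Hence $\E\#\{i:\varsigma_i\le n\}\le4\epsilon^{-\bar\alpha}$.

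Let $N_\epsilon$ be the largest number of disjoint intervals $(k,l]\subset(0,n]$ with $|S_l-S_k|>2K_0\epsilon$. Each such interval contains one of $\varsigma_i,\dots,\varsigma_i+j$ for some $i$. So $\E N_\epsilon\le4(j+1)\epsilon^{-\bar\alpha}$. Sorting the increments of a partition by size gives
\[
|S|_{p\text{-var}}^p\le\bigl(2\max_{l\le n}|S_l|\bigr)^pN_1+\sum_{i\ge1}(2^{2-i}K_0)^pN_{2^{-i}} .
\]
The first term is tight by Corollary \ref{cor:est}(a). The second has bounded expectation, as $p>\bar\alpha$.
\end{proof}

A differential equation driven by a decorated path of finite $p$-variation, $p<2$, is solved by inserting the excursions, solving the resulting Young equation, and removing the extra time. By \cite[Thm.~2.10]{CKM}, if the coefficients are bounded with two bounded derivatives, and the drivers converge weakly in $\mathscr D$ with tight $p$-variation, then the solutions converge weakly in $\mathscr D$.

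\begin{theorem}
Assume \eqref{S} and $\bar\alpha<2$, and let $B_j=0$ for $j>\ell$. Let $f_i\in\C$ and $g_i\in C^2_b(\R^m;\R^{m\times d})$. Then the solutions of \eqref{sde} converge weakly in $\mathscr D$ to the solution of
\[
\mathrm dU=\sum_ig_i(U)\dd\hat I(f_i),\qquad U_0=u.
\]
At a jump time $t$ of $Z$, the value $U_t$ is obtained from $U_{t-}$ by applying, for $j=0,\dots,\ell$ in turn, the maps
\[
v\mapsto v+\sum_if_i(t,AZ_{t-}+M_j\Delta Z_t)\,g_i(v)B_j\Delta Z_t .
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}(ii), the stacked drivers $(I^n(f_i))_i$ converge weakly in $\mathscr D$. By Proposition \ref{prop:pvar}, their $p$-variation is tight for some $p\in[1,2)$. The quoted theorem gives the convergence. The limiting excursions are step functions, and solving the equation along them gives the stated maps.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bill} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
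\bibitem{BY} N. Bouleau and M. Yor. Sur la variation quadratique des temps locaux de certaines semimartingales. \emph{C. R. Acad. Sci. Paris} 292 (1981).
\bibitem{CKM} I. Chevyrev, A. Korepanov and I. Melbourne. Superdiffusive limits beyond the Marcus regime for deterministic fast-slow systems. \emph{Comm. Amer. Math. Soc.} 4 (2024). arXiv:2312.15734.
\bibitem{Davie} A. M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{Int. Math. Res. Not.} (2007).
\bibitem{Eis} N. Eisenbaum. Local time-space stochastic calculus for L\'evy processes. \emph{Stochastic Process. Appl.} 116 (2006).
\bibitem{FPS} H. F\"ollmer, P. Protter and A. N. Shiryaev. Quadratic covariation and an extension of It\^o's formula. \emph{Bernoulli} 1 (1995).
\bibitem{HPW} Z. Hu, P. C. B. Phillips and Q. Wang. Nonlinear cointegrating power function regression with endogeneity. \emph{Econometric Theory} 37 (2021).
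\bibitem{IP} R. Ibragimov and P. C. B. Phillips. Regression asymptotics using martingale convergence methods. \emph{Econometric Theory} 24 (2008).
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{Jeg} P. Jeganathan. Convergence of functionals of sums of r.v.s to local times of fractional stable motions. \emph{Ann. Probab.} 32 (2004).
\bibitem{Kas} I. Kasparis. Conventional inference under nonstationary heavy tailed fractional processes \& arrays. arXiv:2610.25237.
\bibitem{KP} T. G. Kurtz and P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19 (1991).
\bibitem{LPWW} H. Liang, P. C. B. Phillips, H. Wang and Q. Wang. Weak convergence to stochastic integrals for econometric applications. \emph{Econometric Theory} 32 (2016).
\bibitem{Nakao} S. Nakao. Stochastic calculus for continuous additive functionals of zero energy. \emph{Z. Wahrsch. Verw. Gebiete} 68 (1985).
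\bibitem{PR} V. Paulauskas and S. T. Rachev. Cointegrated processes with infinite variance innovations. \emph{Ann. Appl. Probab.} 8 (1998).
\bibitem{PW} J. Peng and Q. Wang. Weak convergence to stochastic integrals under primitive conditions in nonlinear econometric models. \emph{Econometric Theory} 34 (2018).
\bibitem{Phillips} P. C. B. Phillips. Time series regression with a unit root and infinite-variance errors. \emph{Econometric Theory} 6 (1990).
\bibitem{Rudin} W. Rudin. Fourier--Stieltjes transforms of measures on independent sets. \emph{Bull. Amer. Math. Soc.} 66 (1960).
\bibitem{RudinFA} W. Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.
\bibitem{Serfling} R. J. Serfling. Moment inequalities for the maximum cumulative sum. \emph{Ann. Math. Statist.} 41 (1970).
\bibitem{SW} A. S\o jmark and F. Wunderlich. Functional CLTs for subordinated L\'evy models in physics, finance, and econometrics. arXiv:2312.15119.
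\bibitem{SW1} A. S\o jmark and F. Wunderlich. Weak convergence of stochastic integrals on Skorokhod space in Skorokhod's J1 and M1 topologies. arXiv:2309.12197.
\bibitem{SW2} A. S\o jmark and F. Wunderlich. Functional weak convergence of stochastic integrals for moving averages and continuous-time random walks. arXiv:2401.13543.
\bibitem{TK} M. Tyran-Kami\'nska. Functional limit theorems for linear processes in the domain of attraction of stable laws. \emph{Statist. Probab. Lett.} 80 (2010).
\bibitem{Wang} Q. Wang. Limit theorems for a class of martingale arrays with applications in nonlinear cointegrating regression. arXiv:2608.10322.
\bibitem{Whitt} W. Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.
\end{thebibliography}

\end{document}
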